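# Korobov functions are Lipschitz superpositions: an inverse theorem for networks of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite structure and mixed smoothness are usually treated as two different reasons for dimension-free approximation rates. We prove that the second implies the first. For $p>1$ and any $d$, every function in the Korobov space $X^{2,p}([0,1]^d)$ is exactly a finite superposition of univariate Lipschitz functions and addition. The univariate functions that depend on the target can have any smoothness below $2-\frac1p$, and this exponent is sharp. The result follows from a general inverse theorem: Lipschitz superpositions are approximated at the rate $N^{-1}$ by networks of fixed size and bandwidth $N$, and every function approximated at a rate $N^{-r}$ with $r>1$ is a Lipschitz superposition. We also determine, up to the endpoint, which Sobolev spaces $W^{r,p}$ consist of Lipschitz superpositions.

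**Keywords** Korobov spaces · Kolmogorov superpositions · Inverse theorems · Deep convolutional neural networks · Curse of dimensionality

**Mathematics Subject Classification (2020)** 26B40 · 41A27 · 41A63 · 68T07

## 1 Introduction

A function assembled from finitely many regular functions of one variable can be approximated one component at a time. The exponent in its approximation rate therefore does not depend on the number $d$ of variables. This is a standard explanation for the efficiency of deep networks [16], and it is the hypothesis behind the approximation theory of Kolmogorov–Arnold networks [9, 12].

Dimension-free exponents are also known for Korobov spaces [2, 14]. Mao and Zhou [13] showed that deep convolutional neural networks (DCNNs) of depth $O(N\log N)$ approximate functions from $X^{2,p}([0,1]^d)$ at the rate $N^{-(2-1/p)}$, up to logarithms. They present mixed regularity as an alternative to composite structure. Indeed, nothing in the definition of a Korobov space suggests a composition.

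We ask whether the two explanations are really different. Must a function that can be approximated as quickly as a smooth univariate function be built from regular univariate functions? We give a positive answer for a general class of networks of fixed size, and then apply it to Korobov and Sobolev spaces. Throughout, $I=[0,1]^d$, and $C^s(\mathbb R)$ is the Hölder space with its usual norm.

**Definition 1** A **superposition** of size $m\ge d$ is a list of functions on $\mathbb R^d$, called nodes, of the form
$$v_j(x)=x_j\quad(j\le d),\qquad v_j(x)=\sum_{i<j}\psi_{ji}(v_i(x))\quad(d<j\le m).\tag{1.1}$$
If all $\psi_{ji}:\mathbb R\to\mathbb R$ are Lipschitz, we call $v_m$, and its restriction to $I$, a **Lipschitz superposition**.

**Definition 2** A function $g\in C^\infty(\mathbb R)$ has **bandwidth** $N$ if $|g|\le1$ and $|g^{(l)}|\le N^{l-1}$ for all $l\ge1$. The set $\mathcal N_{m,N}$ of **networks** of size $m$ and bandwidth $N$ consists of the functions
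$$F(x)=P\Big(\big(g_{jl}(v_j(x))\big)_{j,l=1}^m\Big).\tag{1.2}$$
Here the nodes are given by (1.1), all $\psi_{ji}$ and $g_{jl}$ have bandwidth $N$, and $P$ is a polynomial of degree at most $m$ with coefficients bounded by $N^m$. We call the $g_{jl}$ the **outer functions**. The $\psi_{ji}$ and $P$ form the **frame**.

By Bernstein's inequality, every trigonometric polynomial $g$ of degree at most $N$ with $|g|,|g'|\le1$ has bandwidth $N$.

**Definition 3** The **Korobov space** $X^{2,p}(I)$, $1\le p\le\infty$, is the space of functions with zero boundary values and $D^\alpha f\in L^p(I)$ for $|\alpha|_\infty\le2$. Its norm is $\|D^{(2,\dots,2)}f\|_p+\|f\|_p$. For $r>0$, the class $\mathcal H^r$ of **mixed smoothness** $r$ consists of the restrictions to $I$ of the series
$$f=\sum_{l\in\mathbb Z_+^d}f_l,\qquad \|D^\alpha f_l\|_{L^\infty(\mathbb R^d)}\le2^{\alpha\cdot l-r|l|_1}\quad\text{for all }\alpha.\tag{1.3}$$

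**Remark 1** The coefficients of $P$ may grow like $N^m$ and cancel each other. This freedom makes networks (1.2) easy to construct at any one accuracy. It also means that a convergent sequence of networks need not have a convergent subsequence of representations. An exact representation cannot be obtained by compactness.

## 2 Main results

Let $s\ge1$. We say that a set $\mathcal F\subset C(I)$ has a **representation of order $s$** if there are Lipschitz superpositions $u_1,\dots,u_\nu$ on $\mathbb R^d$ and $\Psi$ on $\mathbb R^{d+\nu}$, and a constant $B$, such that every $f\in\mathcal F$ can be written as
$$f(x)=\Psi\big(x,\,g_1(u_1(x)),\dots,g_\nu(u_\nu(x))\big)\quad(x\in I),\qquad\|g_j\|_{C^s(\mathbb R)}\le B.\tag{2.1}$$
Only the univariate functions $g_j$ depend on $f$. In particular, each $f\in\mathcal F$ is a Lipschitz superposition.

Our main result, proved in Section 6, is a counterpart for superpositions of the theorems of Jackson and Bernstein.

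**Theorem 1** *Let $d\in\mathbb N$ and $r>s\ge1$. All distances are measured in $C(I)$.*

1. *If $f$ is a Lipschitz superposition, then $\operatorname{dist}(f,\mathcal N_{m,N})=O(N^{-1})$ for some $m$.*
2. *If $\operatorname{dist}(f,\mathcal N_{m,N})=O(N^{-r})$ for some $m$, then $f$ is a Lipschitz superposition.*
3. *More generally, let $\mathcal F\subset C(I)$, and fix $m$ and $C_0$. Suppose that for each large $N$ there is one frame with which every $f\in\mathcal F$ is approximated within $C_0N^{-r}$ from $\mathcal N_{m,N}$. Then $\mathcal F$ has a representation of order $s$.*

Theorems 2 and 3 below are deduced from it in Section 7.

**Theorem 2** *Let $d\in\mathbb N$ and $s\ge1$. The class $\mathcal H^r$ has a representation of order $s$ whenever $s<r$. For $1<p\le\infty$, the unit ball of $X^{2,p}(I)$ has a representation of order $s$ if $s<2-\frac1p$, and has none if $s>2-\frac1p$.*

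Thus mixed smoothness in $d$ variables becomes ordinary smoothness in one variable, with an arbitrarily small loss. Replacing the $g_j$ in (2.1) by splines with $N$ coefficients gives the uniform error $O(N^{-s})$. The dimension-free rate for Korobov functions is, in this sense, a univariate rate.

The DCNNs of [13] have layers $v\mapsto\sigma(w^{(j)}*v-b^{(j)})$ with zero padding, followed by a linear output. They represent Korobov functions exactly if the activation may depend on the target.

**Corollary 1** *Let $1<p\le\infty$. There is a DCNN with filters supported in $\{0,1,2\}$, whose depth, filters, biases and output coefficients depend only on $d$ and $p$, with the following property. Every $f$ in the unit ball of $X^{2,p}(I)$ equals its output on $I$ for a suitable activation $\sigma_f$, and the $\sigma_f$ are uniformly Lipschitz.*

*Proof* By Theorem 2, $f$ is computed by alternating fixed linear maps with componentwise Lipschitz functions. The outputs of a linear map occur among the entries of the convolution with its stacked, reversed rows. Factoring a real polynomial into factors of degree at most two splits this convolution into short ones, as in [22].

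Hence $f$ is computed by short convolutions, after each of which every entry passes through a function from a finite list that includes the identity. All arguments lie in a fixed bounded interval. Place the functions of the list on well separated translates of this interval, and interpolate linearly to define $\sigma_f$. The biases select the required translates. □

Theorem 1 also applies to spatially sparse functions, for which the frame is adapted to the target. Below, $W^{r,p}$ is the Sobolev–Slobodeckij space.

**Theorem 3** *Let $1\le p\le\infty$ and $r_*=\max\{d,\,1+\frac dp\}$. If $r>r_*$, every function in $W^{r,p}(I)$ is a Lipschitz superposition. If $r<r_*$, some function in $W^{r,p}(I)$ is not.*

The following example shows that the condition $r>1$ in Theorem 1 cannot be relaxed.

**Example 1** Let $f(x)=\sum_{k\ge0}2^{-k}\cos(2^kx_1)$. The sum over $2^k\le N$, divided by $N$, has bandwidth $N$ for $N\ge2$. Hence $\operatorname{dist}(f,\mathcal N_{d,N})=O(N^{-1})$. But $f$ is not Lipschitz, since the differentiated lacunary series has coefficients that are not square summable.

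## 3 Comparisons and discussion

Kolmogorov [8] proved that every continuous function on $I$ has the form $\sum_jg_j(\sum_i\psi_{ji}(x_i))$ with continuous $g_j$ and $\psi_{ji}$. Fridman [6] showed that the inner functions can be Lipschitz; see also [1]. These theorems give no useful regularity for the outer functions, which is the classical objection to their use for neural networks [7]. Schmidt-Hieber [17] transfers Hölder regularity of order at most one to an outer function, at the price of a discontinuous inner function. Dimension-free rates have been derived by assuming a regular representation [9, 12], and the recent paper [10] likewise restricts the class of targets. Theorem 1 goes in the converse direction: it derives the representation from the rate. We know of no earlier inverse theorem of this kind, and of no earlier Lipschitz representation of Korobov spaces.

Two classical obstructions delimit what can be expected. Vitushkin's theorem, in Kolmogorov's entropy form, shows that some functions of isotropic smoothness below $d$ are not Lipschitz superpositions [18]. This gives the necessity of $r\ge d$ in Theorem 3. Korobov functions avoid the obstruction, although their isotropic smoothness does not grow with $d$. Vitushkin and Henkin [19] showed that, for $d\ge2$, sums $\sum_jp_j\,g_j(u_j)$ with fixed continuous $p_j$ and fixed $C^1$ functions $u_j$ miss some polynomials. Our $u_j$ are only Lipschitz, and $\Psi$ is nonlinear.

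The rates of [13] have since been extended to higher mixed smoothness [11], and faster rates are known for fully connected networks [20]. In those results the network grows as the error decreases. In (2.1) the network is fixed and the error is zero. The exponent $2-\frac1p$ of [13] reappears as the exact smoothness threshold.

Several ideas in the proof have earlier sources. Inner functions that are nearly constant on cells and separate them come from [6, 8]. Correcting an error by a product of fast oscillations is modelled on Nash's iteration [15]. Reading numbers from an irrational rotation is familiar from superexpressive networks [21]. The telescoping in Section 6.1 is Bernstein's [3], and Section 7 stores sparse tables by hashing, in the spirit of [5]. The main difficulty is to use the same finitely many univariate functions at infinitely many scales. A change made for one scale disturbs all earlier scales by more than the contribution it is meant to add.

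Our construction has size at least exponential in $d$, so it is the smoothness that is dimension-free. It uses more layers than Kolmogorov's formula, and it says nothing about superpositions in which every function is $C^1$. We do not settle the case $p=1$ of Theorem 2 or the endpoints in Theorems 2 and 3.

## 4 Basic blocks of superpositions

Fix $\mathcal F$ and $s\ge1$. Let $\mathcal S$ be the set of families of functions on $I$, indexed by $f\in\mathcal F$, that have the form of the right side of (2.1). It is a linear space, closed under composition with Lipschitz functions independent of $f$. Its members are uniformly bounded and uniformly Lipschitz. It is also an algebra, since $4ab=(a+b)^2-(a-b)^2$. Complex functions are treated through their real and imaginary parts.

Our constructions run in stages $k=1,2,\dots$. Stage $k$ has an integer **base** $T=T_k$, where $T_{k+1}\ge T_k^2$ and $T_1$ is as large as needed. An integer $D\ge2$ controls the accuracy. Implied constants may depend on $D$ and on the other fixed parameters, but never on $T$, $k$ or $f$. We put $\tau=T^{-2}$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

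We often regard the entries of a vector function $z(x)$ as independent variables. An estimate holds **on the $\rho$-tube** if it holds for all pairs $(x,z)$ with $x\in I$ and $|z-z(x)|\le\rho$.

An **exponential sum** of frequency $\omega$ and weight $A$ is a sum of $O(1)$ terms $c\,e(\omega\ell(z))$ with $c=O(A)$. The coefficients $c$ must be independent of $f$, and the real linear forms $\ell$ must be the same at all stages. Collecting the terms with the same $\ell$ produces univariate functions with bounded derivatives, which gives the following fact.

**(S)** If $U_k$ is an exponential sum of frequency $\omega_k\ge1$ and weight $T_k^{-1/2}/\omega_k$, and the entries of $z(x)$ belong to $\mathcal S$, then $\sum_kU_k(z(x))\in\mathcal S$.

We also use the invertibility of Vandermonde matrices in the following form. If $\phi$ has derivatives of size $O(1)$ up to order $D$ on the unit ball of $\mathbb R^l$, then on this ball
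$$\phi(t)=\sum_{\theta\in\{0,\dots,D-1\}^l}c_\theta\,e(\theta\cdot t)+O(|t|^D).\tag{4.1}$$
The $c_\theta$ are fixed linear combinations of the Taylor coefficients of $\phi$ at $0$ of order less than $D$.

### 4.1 Paths that rest on cells

Let $h\le T^{-2}$ be an integer power of $T$. For $0\le n<1/h$, let $I_n=[nh,(n+1)h]$. Let $I_n'$ and $I_n''$ be its closed neighborhoods of radii $h/2$ and $h$. Divide the coordinates of $\mathbb R^{144}$ into 24 **registers**, each with six coordinates $(w,\xi,\eta,\eta',\zeta,\zeta')$. The coordinate $w$ will identify the cell, and $\xi$ will be a slow copy of the input. The other four act as switches.

**Lemma 1** *Let $\sigma,\delta,\omega^{-1}\in(0,\tau h]$. Let $Y:[0,1]\to\mathbb R^{144}$ be $L$-Lipschitz in the $\ell^1$-norm, with $1\le L\le2$. There are an $(L+O(1/T))$-Lipschitz path $y=Y+O(1/T)$ and an assignment of a register to each $n$ with the following properties. Fix a register, let $n$ range over the indices assigned to it, and read congruences modulo $\tau$.*

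1. *For $t\in I_n''$ we have $w\equiv n\sigma$, $\xi\equiv(t-nh)/(Th\omega)$ and $\eta,\eta'\in[0,\delta]+\tau\mathbb Z$. Outside $\bigcup I_n''$, either $\eta\equiv0$ or $\eta'\equiv0$.*
2. *On $I_n'$ the vector $(w,\eta,\eta')$ is constant, and $\eta\equiv\eta'\equiv\delta$. Outside $\bigcup I_n'$, either $\zeta\equiv0$ or $\zeta'\equiv0$.*
3. *On $I_n$ we have $\zeta\equiv\zeta'\equiv1/(2\omega)$.*

The proof is in the Appendix. Starting from $Y=0$ and $L=1$, we can apply the lemma at every stage. The paths converge to a Lipschitz path independent of $f$.

On the cube we use one path for each variable, with its own $\sigma=\sigma_i$, and write $y(x)=(y_1(x_1),\dots,y_d(x_d))$. For a multi-index $n$, the cells $I_n,I_n',I_n''$ are Cartesian products. The **type** $\kappa(n)\in\{1,\dots,24\}^d$ lists the registers assigned to $n_1,\dots,n_d$. Once a type $\kappa$ is fixed, $w_i,\xi_i,\dots$ denote the coordinates of register $\kappa_i$ of $y_i$. The indices of one type form a product set, and their cells $I_n''$ are disjoint.

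### 4.2 Reading numbers and gluing cells

From now on, $\omega\tau$ is an integer.

**Lemma 2** *There are exponential sums $\beta$ on $\mathbb R^{2D}$ and $\chi_\kappa$ on $\mathbb R^{144d}$, of frequency $\omega$ and weight 1, with the following properties.*

1. *For any $c\in[-1,1]$ and $a^0\in\mathbb R^{2D}$ there is $a\in a^0+[0,(T+1)/\omega]^{2D}$ such that $\beta(a')=c+O(T^{-D})$ whenever $a'-a=O(1/(T\omega))$. We say that $a$ **encodes** $c$.*
2. *If $x\in I$ and $y-y(x)=O(1/(T\omega))$, then $\sum_\kappa\chi_\kappa(y)=1+O(T^{-D})$. Moreover, $\chi_\kappa(y)=O(T^{-D})$ unless $x\in I_n'$ for some $n$ of type $\kappa$.*

*Proof* Choose $\gamma_0,\dots,\gamma_{D-1}$ so that $\sum_j\gamma_j(\sqrt2+j)^l$ equals 1 for $l=0$ and vanishes for $0<l<D$. Then $\Phi(t)=\operatorname{Re}\sum_j\gamma_je((\sqrt2+j)t)$ satisfies
$$\Phi(b+t)=\cos(2\pi\sqrt2\,b)+O(|t|^D),\qquad b\in\mathbb Z.$$
Since $\sqrt2$ is badly approximable, these cosines are $O(1/T)$-dense in $[-1,1]$ as $b$ runs through any $T$ consecutive integers. Put $\beta(a)=\sum_{j=0}^{2D-1}T^{-j/2}\Phi(\omega a_j)$ and $c_0=c$. Successively choose $a_j\in\omega^{-1}\mathbb Z$ in the permitted range with $\Phi(\omega a_j)=c_j+O(1/T)$, and put $c_{j+1}=T^{1/2}(c_j-\Phi(\omega a_j))\in[-1,1]$. This proves part 1.

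The trigonometric polynomial $G(t)=(1-\cos^{2D}\pi t)^D$ takes values in $[0,1]$. It vanishes to order at least $D$ on $\mathbb Z$, and $1-G$ does so on $\mathbb Z+\frac12$. Order the types and set
$$G_\kappa=\prod_{i=1}^dG(\omega\zeta_i)G(\omega\zeta_i'),\qquad\chi_\kappa=G_\kappa\prod_{\kappa'<\kappa}(1-G_{\kappa'}).$$
If $x$ lies in no $I_n'$ of type $\kappa$, Lemma 1(2) shows that a factor of $G_\kappa$ is $O(T^{-D})$. Lemma 1(3) gives $1-\sum_\kappa\chi_\kappa=\prod_\kappa(1-G_\kappa)=O(T^{-D})$. □

Numbers of size $O(1)$ are encoded after division by a constant, and complex numbers are encoded by two vectors. Part 2 allows us to **glue** local approximations. Suppose that $F$ and all $U_\kappa$ are $O(A)$ on the tube, and that $U_\kappa=F+O(AT^{-D})$ there whenever $x$ lies in a cell $I_n'$ of type $\kappa$. Then, on the whole tube,
$$\sum_\kappa\chi_\kappa U_\kappa=F+O(AT^{-D}).\tag{4.2}$$

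### 4.3 Writing tables into univariate functions

The simplest way to write a table is to add disjoint smooth bumps.

**(B)** The values of a function at the points of $\delta\mathbb Z$, $\delta\le1$, can be changed by arbitrary amounts of size at most $A$, through a perturbation of $C^s$-norm $O(A\delta^{-s})$ and $C^1$-norm $O(A/\delta)$.

Tables with a large range of values require a different method.

**Lemma 3** *Let $g$ be $L$-Lipschitz with $1\le L\le2$. Let $\delta',\tau'>0$ and $0<\epsilon\le1/T$. Let $G:\mathbb Z\to\mathbb Z$ be 2-Lipschitz with $\delta'|G|\le C_1\tau'/T$. Then $g$ can be changed by $O(\tau')$ into an $(L+O(1/T))$-Lipschitz function satisfying*
$$g(j\tau'+\delta'V)\equiv\epsilon\delta'G(V)\pmod{\epsilon\tau'}$$
*for all integers $j,V$ with $\delta'|V|\le C_1\tau'/T$.*

*Proof* Extend $G$ piecewise linearly, and let $\gamma_j$ be a point of $\epsilon\tau'\mathbb Z$ nearest to $g(j\tau')$. For $|t|\le C_1\tau'/T$, define the new value at $j\tau'+t$ to be $\gamma_j+\epsilon\delta'G(t/\delta')$. Interpolate linearly elsewhere. The slopes are at most $2/T$ on the short intervals, and at most $(L+O(1/T))/(1-2C_1/T)$ between them. □

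The third method confines the effect of a table to the intended cells. The **standard parameters** for the base $T$ are
$$h=T^{-2},\qquad\sigma_i=\tau h^i,\qquad\delta=T^{-2d-3}.\tag{4.3}$$
The numbers $t_n=\sum_in_i\sigma_i$ are then distinct multiples of $T\delta$ in $[0,\tau)$. With $\Delta_\eta g(t)=g(t+\eta)-g(t)$, define
$$\mathcal D_\kappa^Mg(y)=\Big(\prod_{i=1}^d\Delta_{\eta_i}^M\Delta_{\eta_i'}^M\,g\Big)(w_1+\dots+w_d).$$
This is a fixed linear combination of values of $g$ at fixed linear forms in $y$.

**Lemma 4** *Assume (4.3). Fix $M\in\mathbb N$ and a type $\kappa$, and let $|a_n|\le A$ for the indices $n$ of this type. There is a smooth $g$ with $g^{(l)}=O(A\delta^{-l})$ for each $l$ such that, for $|y-y(x)|\le\delta/T$,*
$$\mathcal D_\kappa^Mg(y)=\begin{cases}a_n\Pi_n(y)^M,&x\in I_n'',\ \kappa(n)=\kappa,\\O(AT^{-M}),&x\text{ lies in no such cell}.\end{cases}$$
*Here $\Pi_n(y)=O(1)$ is independent of $M$ and of the table, and $\Pi_n(y(x))=1$ for $x\in I_n'$.*

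*Proof* Choose $\phi\in C_c^\infty(\mathbb R)$ equal to $t^{2dM}/(2dM)!$ for $|t|\le5dM$. Let $g$ be the $\tau$-periodization of $\sum_na_n\phi((t-t_n)/\delta)$. The supports are disjoint for large $T$. By periodicity, we may replace $\eta_i,\eta_i'$ by their least absolute residues $\bar\eta_i,\bar\eta_i'$ modulo $\tau$.

In the first case, all arguments of $g$ lie within $5dM\delta$ of $t_n$ modulo $\tau$. We are taking $2dM$ differences of a polynomial of degree $2dM$, and obtain the formula with $\Pi_n=\prod_i(\bar\eta_i\bar\eta_i'/\delta^2)$. In the second case, Lemma 1(1) shows that one residue is at most $\delta/T$ in absolute value. The corresponding difference is bounded by $(\delta/T)^M\|g^{(M)}\|_\infty$. □

## 5 Constructing superpositions for smooth remainders

The proof of Theorem 1 will leave a remainder that is a very smooth function of many auxiliary variables. This section represents such remainders exactly. It is essential that the required smoothness does not depend on the number of these variables.

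**Proposition 1** *There is $R=R(d,s)$ with the following property. If $z^0=(z^0_1,\dots,z^0_l)$ has entries in $\mathcal S$ and the family $(H_f)_{f\in\mathcal F}$ is bounded in $C^R(\mathbb R^l)$, then $H_f(z^0(x))\in\mathcal S$.*

### 5.1 Modules

Put $a=\lceil s(2d+3)\rceil+3$. Let $y$ be a path with parameters (4.3) and $\omega=T^a$. Let $z(x)$ be a vector function that contains $y(x)$ and has size and Lipschitz constant $O(1)$. A **module** on $y$ is a function
$$u(z)=\sum_\iota z^{\alpha_\iota}W_\iota\big(\ell_\iota(z)+\gamma_\iota A_\iota(y)\big)+\sum_{\iota'}z^{\alpha_{\iota'}}B_{\iota'}(y).\tag{5.1}$$
The finite index sets, multi-indices, linear forms $\ell_\iota$ and numbers $\gamma_\iota$ are fixed. Each $A_\iota$ and $B_{\iota'}$ has the form $\mathcal D_\kappa^Mg$ with fixed $\kappa$ and $M$, and several terms may share the same $A_\iota$. Only the univariate functions $W_\iota$ and $g$ change between stages.

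**Lemma 5** *For each finite set of pairs $(\alpha,\theta)$ there is a form (5.1) with the following property. Suppose that the present univariate functions have derivatives up to order $2D$ bounded by $T^{1/(8D)}$, and that the $A_\iota$ are $O(1)$-Lipschitz. Given complex numbers $|c_{n,\alpha,\theta}|\le1$, we can change the univariate functions so that, on the $1/(T\omega)$-tube, the increment of $u$ is*
$$\frac1{T\omega}\sum_{n:\,x\in I_n'}\chi_{\kappa(n)}(y)\sum_{\alpha,\theta}c_{n,\alpha,\theta}\,z^\alpha e(\omega\theta\cdot z)+O(T^{1-D}).\tag{5.2}$$
*The changes of the $W_\iota$ are independent of $f$ and of the $c_{n,\alpha,\theta}$, and are $O(1/T)$ in $C^1$. The changes of the $g$ are $O(1/T)$ in $C^s$. All changes have $l$-th derivatives $O(\omega^l)$.*

*Proof* For each $\kappa,\alpha,\theta$, provide a vector $A_{\kappa,\alpha,\theta}$ of $4D$ real functions $\mathcal D_\kappa^Dg$. By Lemma 1(2), $A_{\kappa,\alpha,\theta}(y(x))$ is constant on each $I_n'$ of type $\kappa$. Using Lemma 4 with $a_n\in[0,(T+1)/\omega]$, change it so that it encodes $c_{n,\alpha,\theta}$ there. The changes of the $g$ are $O(T\omega^{-1}\delta^{-s})=O(T^{-2})$ in $C^s$.

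Now expand
$$\frac1{T\omega}\sum_{\kappa,\alpha,\theta}\chi_\kappa(y)\,\beta(A_{\kappa,\alpha,\theta}(y))\,z^\alpha e(\omega\theta\cdot z)$$
into exponentials. Each involves just one entry of one vector $A_{\kappa,\alpha,\theta}$, so it can be added to one of the $W_\iota$. By Lemma 2, these new terms give (5.2).

It remains to cancel the effect of the change $A'$ of an entry $A=A_\iota$ on the old terms. By Taylor's formula, its effect on the term with index $\iota$ is
$$\sum_{j=1}^{D-1}P_j(z)A'(y)^j+O(T^{1-D}).$$
Here $P_j$ is formed from the old functions and has $C^D$-norm $O(T^{1/4})$ on bounded sets. Let $\kappa$ be the type belonging to $A$. If $x\in I_n''$ with $\kappa(n)=\kappa$, then $A'(y)^j=a_n^j\Pi_n^{jD}$. Taylor expansion at $z(nh)$ gives there
$$P_j(z)=\sum_{|\alpha'|<D}p_{n,j,\alpha'}z^{\alpha'}+O(T^{1-D}),\qquad p_{n,j,\alpha'}=O(T^{1/4}).$$
For each $\iota,j,\alpha'$, provide a term $z^{\alpha'}\mathcal D_\kappa^{jD}g$ in the second sum of (5.1). Add to it the table $-a_n^jp_{n,j,\alpha'}$ by Lemma 4. This costs $O(T^{-7/4})$ in $C^s$ and cancels the effect on these cells up to $O(T^{1-D})$. Outside them, both the effect and the correction are $O(T^{1-D})$ by Lemma 4. □

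### 5.2 The iteration

*Proof of Proposition 1* Define
$$b=(a+1)^2,\quad K=b+1,\quad D=K(2b+5)+2,\quad R=D,\quad T_k=T_0^{K^k},$$
and choose $J$ with $K^J\ge32bD^2$. The numbers $b,K,D,J$ depend only on $d$ and $s$. The integer $T_0$ is chosen last. Since $\mathcal S$ is linear, we may assume $\|H_f\|_{C^D}\le T_0^{2-D}$.

At the stage with $T=T_k$, we update two paths with standard parameters. The path $y'$ has base $T$ and frequency $\lambda=T^a$. The path $y$ has base $\tilde T=T^{a+1}$ and frequency $\omega=\tilde T^a$. Let $z_k(x)=(z^0(x),y(x),y'(x))$ for $k\ge1$, and start from zero paths. Put $\rho_k=T_k^{-b}$, so that $\rho_k=1/(\tilde T\omega)$.

A **channel** is a function
$$\sum_{\theta\in\{0,\dots,D-1\}^{\dim z}}u_\theta(z)X_\theta(\theta\cdot z)+u_*(z)+u_{**}(z).$$
Here $u_\theta$ and $u_*$ are modules on $y$, $u_{**}$ is a module on $y'$, and the $X_\theta$ are univariate. We use $J$ channels, initially zero, and change only channel number $k\bmod J$ at stage $k$. Let $E_k(z)$ be $H_f(z^0)$ minus the sum of the channels after stage $k$. We claim that
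$$|E_k|\le T_k^{2-D}\quad\text{on the }\rho_k\text{-tube of stage }k.\tag{5.3}$$
This holds for $k=0$.

All changes made at stage $j$ will have $l$-th derivatives $O(T_j^{bl})$. Consequently, the derivatives of $E_{k-1}$ of order $D$ are $O(T_{k-1}^{2bD})=O(T^{2D})$. The current channel was last changed at stage $k-J$, if at all. Its univariate functions therefore have derivatives up to order $2D$ bounded by $T^{1/(8D)}$. So Lemma 5 applies, and the old $u_\theta$ and $X_\theta$ have $C^D$-norms $O(T^{1/4})$ on bounded sets. Their values, and the Lipschitz constants of the $A_\iota$, are $O(1)$ because the changes are summable in $C^1$.

Let $n$ be a cell index for $y$. The paths move by $O(1/T)$ at this stage, while $\rho_{k-1}=T^{-b/K}$. Hence the ball of radius $1/\lambda$ about $z_k(nh)$ lies in the previous tube. On this ball, $E_{k-1}$ is at most $T^{-2b-5}$ in absolute value. It differs from its Taylor polynomial of degree $D-1$ in $t=\lambda(z-z_k(nh))$ by $O((T^2/\lambda)^D)=O(T^{-D})$. The coefficients of this polynomial are therefore $O(T^{-2b-5})$.

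For $x\in I_n'$ we have $t=O(1/T)$ on the new tube. Thus (4.1) gives there
$$E_{k-1}(z)=\sum_\theta\gamma_{n,\theta}\,e(\lambda\theta\cdot z)+O(T^{-D}),\qquad\gamma_{n,\theta}=O(T^{-2b-5}).$$
Put $c_{n,\theta}=\tilde T\omega T^2\lambda\,\gamma_{n,\theta}=O(T^{-3})$, and make four changes.

- Add $X_\theta'(t)=e(\lambda t)/(T^2\lambda)$ to $X_\theta$.
- Update $u_\theta$ with the table $c_{n,\theta}$, attached to the pair $(0,0)$.
- Update $u_*$, for the pairs $(\alpha,0)$, with the monomial coefficients of the Taylor polynomial of $-\sum_\theta c_{n,\theta}X_\theta(\theta\cdot z)$ at $z_k(nh)$.
- Update $u_{**}$, for the pairs $(\alpha,\theta)$, with the monomial coefficients of the Taylor polynomials of $-u_\theta/T$ at the corresponding points for the cells of $y'$.

In the last two items, we use the old functions and polynomials of degree $D-1$. All table entries have modulus at most 1. Denoting increments by primes, the increment of the channel is
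$$\sum_\theta u_\theta'X_\theta'+\Big(\sum_\theta u_\theta'X_\theta+u_*'\Big)+\Big(\sum_\theta u_\theta X_\theta'+u_{**}'\Big).$$
By (5.2) and Lemma 2(2), the first sum is $E_{k-1}+O(T^{1-D})$ and both brackets are $O(T^{1-D})$. This proves (5.3) for large $T_0$.

The paths converge to Lipschitz paths independent of $f$. The $W_\iota$ and $X_\theta$ converge in $C^1$ to functions independent of $f$. The functions $g$ converge in $C^s$ with uniform bounds, and their arguments are linear forms in the paths. Hence the limiting sum of the channels, evaluated at $\lim_kz_k(x)$, belongs to $\mathcal S$. By (5.3), it equals $H_f(z^0(x))$. □

## 6 Proving the inverse theorem

Assume the hypothesis of Theorem 1(3). We shall write differences of successive approximants as exponential sums, with enough decay to apply (S).

### 6.1 Separating the scales

A difference of two networks of size $m$ is a network of size $2m$. From now on, $m$ denotes the doubled size. Since $r>s$, we can choose an integer $q\ge2d$ such that
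$$r(q-1)-1\ge E+8d+2,\qquad\text{where }E=\lceil s(q+m+5)\rceil+4.\tag{6.1}$$
With $R$ from Proposition 1, fix an integer $D\ge rq+qm+9+R(E+8)$. For a base $T$, put
$$N=T^q,\quad\omega=T^E,\quad\mu=T^7\omega,\quad\rho=\frac1{T\mu},\quad\varepsilon=T^{1-r(q-1)}.$$

Let $t_0$ be a large integer and $t_{j+1}=t_j+\lfloor t_j/q\rfloor$. Telescope $f$ along its approximants of bandwidths $2^{qt_j}$. The first approximant belongs to $\mathcal S$ by definition. Since $qt_{j-1}\ge(q-1)t_j$, the $j$-th difference is bounded on $I$ by $\varepsilon$, with $T=2^{t_j}$.

The $t_j$ grow geometrically, so the differences split into finitely many subsequences, each satisfying
$$T_{k+1}\ge\mu_k^{8D}.\tag{6.2}$$
It suffices to treat one subsequence. We must show that $\sum_kF_k\in\mathcal S$, where $F_k\in\mathcal N_{m,N_k}$ has a frame independent of $f$ and $|F_k|\le\varepsilon_k$ on $I$.

We use a fixed finite collection of paths and univariate functions, initially zero and connected in a fixed way. Each is modified once per stage by Lemma 1, Lemma 3 or (B). Every modification will have size $O(1/T)$ and raise the Lipschitz bound by $O(1/T)$. Those that depend on $f$ will be $O(1/T)$ in $C^s$, and will affect only functions whose arguments are independent of $f$.

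Let $z_k(x)$ list $x$, the paths and the encoding vectors after stage $k$. By the preceding properties, $z_k$ converges to a vector $z_\infty$ with entries in $\mathcal S$, and
$$|z_k-z_\infty|=O(1/T_{k+1})\le\rho_k.\tag{6.3}$$
We make all estimates at stage $k$ on the $2\rho$-tube of $z_k$. We write $\tilde x$ for the first $d$ coordinates of $z$, and drop the index $k$ where possible.

### 6.2 Computing local coefficients

Take a path with frequency $\omega$ and
$$h=\frac1{T^2N},\qquad\sigma_i=\delta_0T^{-i},\qquad\delta_0=\frac{\tau h}T.$$
The parameter $\delta$ of Lemma 1 plays no role in Section 6.

*Step 1: addresses.* Discretize the nodes of $F$ by
$$V_i(n)=n_i\quad(i\le d),\qquad V_j(n)=\sum_{i<j}\big\lfloor\psi_{ji}(hV_i(n))/h\big\rfloor\quad(j>d).$$
Since the $\psi_{ji}$ are bounded and 1-Lipschitz, $hV_j(n)=v_j(nh)+O(h)$ and $\delta_0V_j(n)=O(\tau/T)$.

For each type $\kappa$, form nodes $u_i=w_i$ for $i\le d$, and $u_j=\sum_{i<j}\tilde\psi_{ji}(u_i)$ for $j>d$. Update $\tilde\psi_{ji}$ by Lemma 3 with
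$$\delta'=\delta_0T^{-i},\quad\tau'=\tau T^{-i},\quad\epsilon=T^{i-j},\quad G(V)=\lfloor\psi_{ji}(hV)/h\rfloor.$$
By induction, $u_j$ is constant on each $I_n'$ of type $\kappa$, and there
$$u_j\equiv\delta_0T^{-j}V_j(n)\pmod{\tau T^{-j}}.$$
In particular, this value determines $V_j(n)$ and lies in $\delta_1\mathbb Z$, where $\delta_1=\delta_0T^{-m}=T^{-q-m-5}$. The $u_j$ do not depend on $f$.

*Step 2: local expansions.* In the network $F$, replace every univariate function with argument $v_j$ by its Taylor polynomial of degree $D+qm$ at $hV_j(n)$. This gives a polynomial $F_n$ of bounded degree. For $|x-nh|_\infty\le Th$, the arguments lie within $O(1/(TN))$ of the expansion points. The bandwidth bounds, applied node by node, show that $F-F_n=O(N^mT^{-D-qm})=O(T^{-D})$ there.

This region contains a subcube of $I$ of side $Th$, and $T^{-D}\le\varepsilon$. Hence $F_n$, written in the variable $(x-nh)/(Th)$, has coefficients $O(\varepsilon)$. By (4.1),
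$$F(x)=\sum_{\theta\in\{0,\dots,D-1\}^d}c_{n,\theta}\,e\Big(\frac{\theta\cdot x}{Th}\Big)+O(T^{-D})\quad(x\in I_n''),\qquad c_{n,\theta}=O(\varepsilon).\tag{6.4}$$

Let $c_n$ be the real or imaginary part of one $c_{n,\theta}$. By construction, $c_n$ is a polynomial of bounded degree $\Delta\ge1$ in boundedly many numbers, each depending on $n$ only through a single $V_j(n)$. These numbers are $hV_j(n)$, the derivatives of the univariate functions at that point, and the real and imaginary parts of $e(-\theta_in_i/T)$. The coefficients of this polynomial are independent of $n$ and $f$. The numbers and the coefficients are bounded by a fixed power of $T$.

*Step 3: digits.* The polynomial giving $c_n$ may involve large cancellations. We remove them by computing modulo 1. Put $Q=\lfloor T^{1/\Delta}\rfloor$. Expand the positive and negative parts of each number from Step 2 in base $Q$, and truncate at a sufficiently high power of $1/T$. The number of digits needed is bounded independently of $T$. Multiplying out gives
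$$c_n=T\varepsilon\,\phi_n+O(T^{-D}),\qquad\phi_n=O(1/T).$$
Here $\phi_n$ is a sum of $O(1)$ terms. Each is a constant, independent of $n$ and $f$, times a product of at most $\Delta$ digits. Each digit is a function of one $V_j(n)$.

For one such term, with digits $b_0,b_1,\dots$, put $W(n)=\sum_lQ^lb_l\in\{0,\dots,T-1\}$. The term is a function of $W(n)$ that does not depend on $f$. Therefore
$$e(\phi_n)=\prod_\iota\Theta_\iota(W_\iota(n)),\qquad|\Theta_\iota|=1,\tag{6.5}$$
with $O(1)$ factors and with $\Theta_\iota$ independent of $f$. Padding with zero terms makes the list of factors the same at all stages.

*Step 4: encoding.* Put $\delta_2=T^2/\omega$, so that $T^2\delta_2\le\delta_1^s$. For each digit $b_l$ in $W_\iota$, provide a univariate function $g$ of the corresponding node $u_j$. By Step 1 and (B), we can arrange that
$$g(u_j)\equiv\delta_2Q^lb_l\pmod{T\delta_2}$$
on the cells $I_n'$ of type $\kappa$. The change is $O(T\delta_2\delta_1^{-s})=O(1/T)$ in $C^s$.

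The sum of these functions is congruent to $\delta_2W_\iota(n)$ modulo $T\delta_2$. Feed this sum into a further vector of univariate functions. By (B) and Lemma 2(1), we can make that vector encode $\Theta_\iota(j\bmod T)$ at every point $j\delta_2$, $j\in\mathbb Z$. This change is independent of $f$, and is $O(T/(\omega\delta_2))=O(1/T)$ in $C^1$.

Read these vectors with $\beta$ and multiply, using (6.5). We obtain an exponential sum of weight 1 that equals $e(\phi_n)+O(T^{-D})$ on the part of the tube over $I_n'$, for each $n$ of type $\kappa$. By (4.1), $\phi_n$ is a fixed polynomial in $e(\phi_n)$, up to $O(T^{-D})$. Thus $c_{n,\theta}$ is given there, up to $O(T^{-D})$, by an exponential sum of weight $T\varepsilon$. Gluing (6.4) over the types, we find exponential sums $B_\theta$ of frequency $\omega$ and weight $T\varepsilon$ such that, on the tube,
$$F(\tilde x)=\sum_\theta B_\theta(z)\prod_{i=1}^de\Big(\frac{\theta_i\tilde x_i}{Th}\Big)+O(T^{-D}).\tag{6.6}$$

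### 6.3 Producing slow oscillations

The factors $e(\lambda\tilde x_i)$ in (6.6), with $\lambda=\theta_i/(Th)=O(T^{-7}\omega)$, do not yet have frequency $\omega$. We convert each of them at the cost of a factor $T^8$, whose exponent does not depend on $D$.

For each of the $2D$ functions $\phi(t)=\cos2\pi lt$ and $\phi(t)=\sin2\pi lt$, $0\le l<D$, define
$$Z_\phi^{(k)}(t)=\sum_{j\le k}\frac{\phi(\mu_jt)}{T_j\mu_j},\qquad k\le\infty.$$
These functions are uniformly Lipschitz and independent of $f$.

Take a new path in the single variable $x_i$, with frequency $\omega$, mesh $\tilde h=T^6/\omega$ and $\sigma=\tau\tilde h$. On a cell, the coordinate $w$ of its register lies in $\sigma\mathbb Z$ and determines $n$. By (B), functions of $w$ can therefore encode any bounded table indexed by $n$, with a change of $O(1/T)$ in $C^1$. The tables below are independent of $f$.

Consider the part of the tube over a cell $I_n'$ of this path. Let $\xi$ be the coordinate in its register, and let $\bar\xi$ be the least absolute residue of $\xi$ modulo $\tau$. Put
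$$t_1=\omega\bar\xi,\qquad t_2=\omega(\tilde x_i-n\tilde h)-\mu\bar\xi.$$
On the path itself, $\bar\xi=T^{-7}(x_i-n\tilde h)$, so $t_2=0$. Hence both $t_1$ and $t_2$ are $O(1/T)$ on the tube. Moreover,
$$e(t_1)=e(\omega\xi),\qquad e(t_2)=e(\omega\tilde x_i)e(-\mu\xi),\qquad\lambda\tilde x_i=\lambda n\tilde h+\frac\lambda\omega(T^7t_1+t_2).$$
By (4.1), up to $O(T^{-D})$, the function $e(\lambda\tilde x_i)$ is a combination of products $e(l\omega\xi)\,e(l'\omega\tilde x_i)\,\phi(\mu\xi)$, with bounded coefficients depending on $n$.

For the last factor, (4.1) gives fixed constants $\gamma_l$ such that
$$\phi(\mu\xi)=T^8\omega\big(Z_\phi^{(k)}-Z_\phi^{(k-1)}\big)(\xi)=T^8\sum_{l<D}\gamma_l\,e\big(l\omega Z_\phi^{(k)}(\xi)\big)\,e\big(-l\omega Z_\phi^{(k-1)}(\xi)\big)+O(T^{8-D}).$$
As a function of $t_1$, the $j$-th derivative of $\omega Z_\phi^{(k-1)}(\xi)$ is $O((\mu_{k-1}/\omega)^{j-1})=O(1)$ for $j\ge1$. (For $k=1$ the function is zero.) Another application of (4.1) replaces the last exponential by a combination of the $e(l'\omega\xi)$, with bounded coefficients depending on $n$.

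Encode all the coefficients and glue. Let $Z^{(k)}(z)$ be the vector of all values $Z_\phi^{(k)}(\xi)$, over all $\phi$, all registers and all $i$. We have expressed $e(\lambda\tilde x_i)$, up to $O(T^{8-D})$, as an exponential sum of frequency $\omega$ and weight $T^8$ in $(z,Z^{(k)}(z))$. Substitution into (6.6) gives
$$F_k(\tilde x)=U_k\big(z,Z^{(k)}(z)\big)+O(T^{8-D})\tag{6.7}$$
on the tube. Here $U_k$ is an exponential sum of frequency $\omega$ and weight $T^{8d+1}\varepsilon$. By (6.1), this weight is at most $1/(T\omega)$.

### 6.4 Cancelling the interaction between scales

A single superposition must use $Z^{(\infty)}$ in place of the different $Z^{(k)}$. The discrepancy is
$$\sum_k\big[U_k(z,Z^{(\infty)})-U_k(z,Z^{(k)})\big]=\sum_k\Omega_k(z),\qquad\Omega_k=\sum_{j<k}\big[U_j(z,Z^{(k)})-U_j(z,Z^{(k-1)})\big].\tag{6.8}$$
The rearrangement is valid because $U_j$ is $O(1/T_j)$-Lipschitz and $Z^{(k)}-Z^{(k-1)}=O(1/T_k)$.

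The entries of $Z^{(k)}-Z^{(k-1)}$ are $\phi(\mu\xi)/(T\mu)$. Taylor expansion in these entries gives
$$\Omega_k(z)=\frac1{T\mu}\sum_\vartheta P_\vartheta(z)\,e(\mu\vartheta\cdot z)+O(T^{1-D}),$$
where $\vartheta$ runs over a fixed finite set. The derivatives of $P_\vartheta$ involve only earlier frequencies. By (6.2), its $C^D$-norm is $O(\mu_{k-1}^{2D})=O(T^{1/4})$.

Take one more path, with the standard parameters (4.3) and frequency $\mu$. On each of its cells, replace $P_\vartheta$ by its Taylor polynomial of degree $D-1$ at $z_k(nh)$, with error $O(T^{1-D})$. The sum $w_1+\dots+w_d$ lies in $T^{-2d-2}\mathbb Z$ and determines $n$. By (B), functions of this sum can encode the monomial coefficients of these polynomials, divided by $T^{1/2}$. The changes are $O(T^{1+s(2d+2)}/\mu)=O(1/T)$ in $C^s$, since $q\ge2d$.

Append the new path and encoding vectors to $z$. The $P_\vartheta$ do not involve these coordinates. Reading and gluing give a function $\tilde\Omega_k(z)$ such that
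$$\tilde\Omega_k=\Omega_k+O(T^{1-D})\tag{6.9}$$
on the tube. It is a sum of fixed monomials in $z$, each multiplied by an exponential sum of frequency $\mu$ and weight $T^{-1/2}/\mu$.

### 6.5 Absorbing the remainder

*Proof of Theorem 1* Put $H_k=F_k(\tilde x)-U_k(z,Z^{(k)})-\Omega_k+\tilde\Omega_k$. By (6.8), at $z=z_\infty(x)$ we have
$$\sum_kF_k(x)=\sum_kU_k(z,Z^{(\infty)})-\sum_k\tilde\Omega_k(z)+\sum_kH_k(z).\tag{6.10}$$
The first two series belong to $\mathcal S$ by (S).

Let $\Gamma=z_\infty(I)$. By (6.3), (6.7) and (6.9), $H_k=O(T^{8-D})$ within distance $\rho$ of $\Gamma$. Direct differentiation shows that its derivatives of order $D$ are $O(N^m\mu^D)$ there. Apply the interpolation inequality for derivatives on balls of radius $\rho/2$. For $|\alpha|\le R$, it gives
$$|D^\alpha H_k|\le C\rho^{-|\alpha|}\big(T^{8-D}+N^m(\rho\mu)^D\big)\le C\rho^{-|\alpha|}T^{qm+8-D}$$
within distance $\rho/2$ of $\Gamma$.

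Multiply $H_k$ by a cutoff that equals 1 on $\Gamma$, is supported in this neighborhood, and has $l$-th derivatives $O(\rho^{-l})$. By the choice of $D$, the product has $C^R$-norm
$$O\big(T^{R(E+8)+qm+8-D}\big)=O(1/T).$$
The sum of these products is therefore bounded in $C^R$, uniformly in $f$. By Proposition 1, the last series in (6.10) belongs to $\mathcal S$. The dimension of $z$ depends on $D$, but $R$ does not, so the choices are not circular. This proves part 3. Part 2 is the case $\mathcal F=\{f\}$.

For part 1, multiply node $j>d$ of the given superposition by $\epsilon^j$, with $\epsilon$ small, and truncate the univariate functions outside their relevant ranges. They become 1-Lipschitz and bounded by 1. Then $f$ is a constant multiple of a truncated identity applied to the last node. Convolve all these functions with $N\mathcal K(N\,\cdot)$, where $\mathcal K\ge0$ is a Schwartz function of integral 1 with spectrum in $[-1,1]$. Each changes by $O(1/N)$ and has bandwidth $N$ by Bernstein's inequality. The output changes by $O(1/N)$. □

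## 7 Estimating the approximation error

To apply Theorem 1, we only need to construct networks at one accuracy at a time. Fix $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(t-j)=1$.

**Lemma 6** *Fix $A\in\mathbb N$ and $a\in\{0,\dots,A\}^d$. For a large integer $T$, put $L_i=T^{a_i+1}$ and $\varphi_n(x)=\prod_i\varphi(L_ix_i-n_i)$. Suppose that $D^\alpha F=O(T^{a\cdot\alpha})$ on $\mathbb R^d$ for $|\alpha|\le A$. Let $\Lambda\subset\prod_i\{0,\dots,L_i\}$ and $\theta\in\mathbb N^d$ be such that $n\mapsto\theta\cdot n$ is injective on $\Lambda$ and $M=\max_i\theta_iL_i\le T^A$. Then, for $N\ge T^4M$,*
$$\operatorname{dist}\Big(F\sum_{n\in\Lambda}\varphi_n,\ \mathcal N_{m,N}\Big)=O(T^{-A}),$$
*where $m$ depends only on $A$ and $d$. For given $\Lambda$ and $\theta$, the frame does not depend on $F$.*

*Proof* By splitting $\Lambda$ into $4^d$ parts, we may restrict all indices to one residue class modulo 4. On the support of $\varphi_n$, replace $F$ by its Taylor polynomial $p_n$ of degree $A-1$, with error $O(T^{-A})$.

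Let $S_i$ be a smooth staircase with bounded derivatives, equal to $n_i$ on $[n_i-1,n_i+1]$ for each $n_i$ in the residue class. The node
$$v(x)=\frac1{TM}\sum_i\theta_iS_i(L_ix_i)$$
equals $\theta\cdot n/(TM)$ on the support of $\varphi_n$. At the points corresponding to $n\in\Lambda$, store the monomial coefficients of $p_n$ in outer functions of $v$. Use bumps of width $1/(TM)$, and divide by a fixed power of $T$ so that the heights are at most $1/(T^2M)$. At unused lattice points store zero.

An index $n\notin\Lambda$ may have the same address as some $n'\in\Lambda$. To detect this, use one node for each base-$T$ digit of each coordinate. Its value is the digit of $n'$, stored in a function of $v$, minus the digit of $n$, stored in a function of $x_i$, all divided by $T^3M$. Apply to this node a bump centered at zero, of width $1/(T^3M)$ and height $1/(T^4M)$. The product of these bumps is a known constant if $n=n'$, and is zero otherwise.

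Finally, use the outer functions $x_i/T$ and $\sum_{n_i}\varphi(L_ix_i-n_i)/(TM)$. Then $\sum_{n\in\Lambda}\varphi_np_n$ is, on $I$, a polynomial of bounded degree in all the outer functions. Its coefficients are independent of $F$ and bounded by a fixed power of $T$.

After a cutoff outside the relevant range, every univariate function satisfies $g=O(1/T)$ and $g^{(l)}=O(T^{-1}(T^3M)^{l-1})$ for $l\ge1$. Convolve it with $N\mathcal K(N\,\cdot)$, where now $\hat{\mathcal K}\in C_c^\infty(-1,1)$ equals 1 near zero. For large $T$ the result has bandwidth $N$. It differs from $g$ by $O(T^{-l})$ for every fixed $l$, so the output changes by $O(T^{-A})$. □

*Proof of Theorem 2* Let $f\in\mathcal H^r$, fix $q\in\mathbb N$, and put $T=2^t$ with $t$ a large integer. The terms of (1.3) with $|l|_1>qt$ contribute $O(t^{d-1}T^{-rq})$. Group the other terms according to $a_i=\lceil l_i/t\rceil$. There are $O(1)$ groups, each with $|a|_1\le q+d$, and the sum of a group has derivatives $O(T^{a\cdot\alpha})$.

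Apply Lemma 6 to each group, with $A$ large, the full index set $\Lambda$, and $\theta_i=\prod_{j<i}(L_j+1)$. Here $M\le2^dT^{q+2d}$. We obtain networks of fixed size, with a frame independent of $f$, whose error is $O(t^{d-1}T^{-rq})$ whenever $N\ge T^{q+2d+5}$. For each $r'\in(s,r)$, a large $q$ gives the rate $O(N^{-r'})$. Theorem 1(3) now yields a representation of order $s$.

Next let $f$ lie in the unit ball of $X^{2,p}(I)$. Extend $f$ and $D^{(2,\dots,2)}f$ to be odd and 2-periodic in each variable. Comparing sine coefficients shows that $f$ is the convolution of $D^{(2,\dots,2)}f$ with a tensor product of univariate kernels whose Fourier coefficients are a constant times $j^{-2}$, $j\ne0$. A smooth dyadic partition splits this kernel into pieces with spectrum in $[-2^l,2^l]$ and $L^{p'}$-norm $O(2^{-(2-1/p)l})$, where $p'$ is the conjugate exponent. By the inequalities of Hölder and Bernstein, $f$ lies in a fixed multiple of $\mathcal H^{2-1/p}$. This proves the positive statement.

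Suppose finally that (2.1) holds for the unit ball with $s>2-\frac1p$. Consider the segment of small length $\ell$ that starts at the center of $I$ and is parallel to the first axis. On it, each $u_j$ ranges over a fixed interval of length $O(\ell)$. There $g_j$ is within $O(\ell^s)$ of a polynomial with bounded degree and coefficients. Hence the restrictions of the unit ball to the segment can be covered by $\ell^{-O(1)}$ uniform balls of radius $O(\ell^s)$.

On the other hand, place $K=\lceil\ell^{-\gamma}\rceil$ disjoint bumps in $x_1$ along the segment, with arbitrary signs, and multiply by $\prod_{i\ge2}\sin\pi x_i$. With heights $c\,\ell^{2-1/p}K^{-2}$, all $2^K$ functions belong to the unit ball. If $0<2\gamma<s-2+\frac1p$, their mutual distances on the segment are much larger than $\ell^s$. This is a contradiction as $\ell\to0$. □

*Proof of Theorem 3* If $r<1+\frac dp$, the space contains functions that are not Lipschitz. If $r<d$, choose $r'\in(r,d)$ and use the classical entropy argument [18]. The superpositions of size $m$ whose univariate functions have Lipschitz constants and values at zero bounded by $m$ form a compact subset of $C(I)$ with entropy $O(1/\epsilon)$. Every ball of $C^{r'}(I)$ has entropy at least $c\epsilon^{-d/r'}$. By Baire's theorem, these compact sets do not cover $C^{r'}(I)\subset W^{r,p}(I)$.

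Now let $r>r_*$. For $d=1$, every function in the space is Lipschitz, so assume $d\ge2$. Put $p_0=d/(d-1)$. The Besov embeddings give a compactly supported extension of $f$ in $B^{d+\gamma}_{p_0,\infty}$ for some $\gamma\in(0,1]$. By the atomic decomposition [4], for any prescribed large $A$ we have
$$f=\sum_{j\ge0}\sum_{\nu\in\mathbb Z^d}c_{j\nu}a_{j\nu},\qquad\|(c_{j\nu})_\nu\|_{\ell^{p_0}}=O(2^{-j(1+\gamma)}).$$
Here $a_{j\nu}$ is supported within distance $O(2^{-j})$ of $2^{-j}\nu$, and $|D^\alpha a_{j\nu}|\le2^{j|\alpha|}$ for $|\alpha|\le A$.

Fix a large $q$, and take $A$ large in terms of $q$ and $d$. Discarding the coefficients smaller than $T^{-q}$ causes an error $O(T^{-q}\log T)$. Group the remaining terms according to $T^{a-1}<2^j\le T^a$, where $0\le a\le q$. For one group, put $L=T^{a+1}$, and let $\Lambda$ consist of the indices $n$ for which the support of $\varphi_n$ meets that of a retained atom. Each atom accounts for $O(T^{2d})$ indices. Chebyshev's inequality and the trivial bound $|\Lambda|\le(L+1)^d$ give
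$$L|\Lambda|^{1/p_0}=O\big(T^{2d+3+\min\{q-a\gamma,\ ad\}}\big)=O\big(T^{2d+3+qd/(d+\gamma)}\big).\tag{7.1}$$

For nonempty $\Lambda$, choose $\theta$ uniformly from $\{1,\dots,B\}^d$, where $B=\lceil T|\Lambda|^{1/p_0}\rceil$. For a primitive vector $b\in\mathbb Z^d$,
$$\Pr(\theta\cdot b=0)=O\Big(\frac1{B|b|}+\frac1{B^2}\Big).$$
Indeed, the solutions lie in the lattice $b^\perp\cap\mathbb Z^d$, which has covolume $|b|$. If they span $b^\perp$, this lattice has a fundamental domain of diameter $O(B)$, so there are $O(B^{d-1}/|b|)$ solutions. Otherwise there are at most $B^{d-2}$.

Fix $n\in\Lambda$, and sum this bound over the distinct primitive directions of $n'-n$, $n'\in\Lambda\setminus\{n\}$. The probability that $n$ shares its address with another index is
$$O\big(|\Lambda|^{1-1/d}/B+|\Lambda|/B^2\big)=O(1/T).$$
Take $(q+1)d+1$ independent choices of $\theta$. Since $|\Lambda|=O(T^{(q+1)d})$, with positive probability every $n$ has an unshared address for at least one choice. Thus $\Lambda$ splits into $O(1)$ sets to which Lemma 6 applies with $M\le BL$.

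By (7.1), networks of fixed size attain the error $O(T^{-q}\log T)$ whenever $N\ge T^{2d+9+qd/(d+\gamma)}$. For large $q$, this is a rate $O(N^{-r'})$ with $r'>1$. Theorem 1(2) completes the proof. □

## Appendix: Proof of Lemma 1

We first approximate $Y$ by a lattice walk that moves one coordinate at a time. We then add small excursions to registers that are at rest.

*The walk.* Divide $[0,1]$ into the slots $[j/T,(j+1)/T]$. Let $\ell$ be the least multiple of $\tau$ that is at least $L/T$. Start at a point $Y_0\in(\tau\mathbb Z)^{144}$ nearest to $Y(0)$. Given $Y_j$, choose a coordinate in which $Y(j/T)-Y_j$ has the largest absolute value. Move it by $\ell$ in the direction of that difference, or in either direction if the difference is zero. This defines $Y_{j+1}$.

Put $d_j=|Y(j/T)-Y_j|_1$. If the largest difference is at least $\ell$, then $d_{j+1}\le d_j-\ell+L/T\le d_j$. Otherwise $d_j<144\ell$, and $d_{j+1}\le146\ell$. Hence the piecewise linear walk $\bar Y$ through these points satisfies $\bar Y=Y+O(1/T)$. Its Lipschitz constant is $\ell T\le L+1/T$. At each time, at most one of its coordinates lies outside $\tau\mathbb Z$.

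*The assignment.* Arrange the 24 registers in six groups of four. Proceeding from left to right, assign to slot $j$ a group that does not move in slots $j-1,j,j+1$ and was not assigned to slots $j-1,j-2$. At most five groups are excluded, so this is possible. The assigned group rests at a lattice point throughout the triple slot $[(j-1)/T,(j+2)/T]$. Triple slots with the same group have disjoint interiors.

Assign a cell $I_n$ in slot $j$ to register $n\bmod4$ of this group. The intervals $I_n''$ belonging to one register are then separated by gaps of length at least $h$.

*The excursions.* Add the following continuous piecewise linear functions to the coordinates of that register, and restrict them to $[0,1]$.

- To $\zeta$ and $\zeta'$, add a function equal to $1/(2\omega)$ on $I_n$ and to zero outside $I_n'$.
- To $\eta$ and $\eta'$, add a function equal to $\delta$ on $I_n'$ and to zero outside $I_n''$.
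- To $\xi$, add a function equal to $(t-nh)/(Th\omega)$ on $I_n''$ and to zero at distance at least $h/2$ from $I_n''$.
- To $w$, add one function for each slot. It equals $n\sigma$ on each $I_n''$ belonging to this slot and register, vanishes outside the triple slot, and is linear on the remaining intervals.

The first three kinds have slopes $O(\tau)$, since $\delta,\omega^{-1}\le\tau h$. The last has slope $4\sigma/h\le4\tau$ between consecutive cells. On its two end intervals its slope is $O(\tau T)=O(1/T)$, since $n\sigma\le\tau$. Excursions in the same coordinate do not overlap, and all have size $O(\tau)$. The resulting path $y$ therefore has the stated Lipschitz constant and distance from $Y$.

The assertions on $I_n$, $I_n'$ and $I_n''$ hold because the register rests at a lattice point of the walk there. Outside $\bigcup I_n''$, the coordinates $\eta$ and $\eta'$ agree with those of $\bar Y$, so at least one lies in $\tau\mathbb Z$. The same holds for $\zeta$ and $\zeta'$ outside $\bigcup I_n'$. □
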